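# The Exact Exponent of Discretization, Uniform in the Degree, in Chebyshev Approximation of Bounded Analytic Functions

Claude

*Autonomous unpublished manuscript*

**1.** We work on $[-1,1]$, with the maximum norm $\|\cdot\|$. Let $n\ge1$, and let $P_n$ be the space of real polynomials of degree at most $n$. A real continuous function $f$ has a unique best approximation $p_n(f)\in P_n$; put $E_n(f)=\|f-p_n(f)\|$.

If $C\subset[-1,1]$ is finite and has at least $n+1$ points, then $f$ also has a unique best approximation $q_n(f,C)\in P_n$ in the maximum norm $\|\cdot\|_C$ on $C$. This one can be computed in finitely many steps. The error made by replacing the interval with $C$ is
$$\Delta_n(f,C)=\|p_n(f)-q_n(f,C)\|.$$
It is continuous and positively homogeneous in $f$, and it is unchanged when a member of $P_n$ is added to $f$.

**2.** De la Vallée Poussin [1] proved that this error can be made arbitrarily small. Shisha [2] constructed a set $C$ with $\Delta_n(f,C)<\eta$ from a priori data: the degree, bounds on the size and smoothness of $f$, and a lower bound $\rho_1>0$ for $E_n(f)$. His set has order $1/\eta$ points. The coefficient depends on $n$ and contains a power of $1/\rho_1$ whose exponent grows with $n$.

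Chalmers [3] and Dunham and Williams [4] obtained convergence quadratic in the mesh for a fixed smooth $f$ and a fixed degree. The constants in such estimates are governed by strong unicity, surveyed in [5]. Strong unicity constants were studied for Zolotarev polynomials in [6], and were bounded a priori, in terms that include $n$ and $\rho_1$, in [7]. Kroó [8] and Kolushov [9] estimated the modulus of continuity of best approximation of a fixed degree on classes of finite smoothness. Damelin and Werman [10] found sharp Lipschitz constants for the discrete problem, including their asymptotics on Chebyshev nodes for a fixed degree.

**3.** We ask how small Shisha's set can be made for analytic $f$, and what it costs to remove its dependence on $n$ and $\rho_1$. For $R>1$, let $\mathcal A_R$ consist of the functions that are real on $[-1,1]$, and analytic and bounded by $1$ inside the ellipse with foci $\pm1$ and sum of semiaxes $R$. Let $G=\int_0^{\pi/4}\log\cot t\,dt$ be Catalan's constant, and put
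$$\beta=e^{4G/\pi}=3.2099\ldots,\qquad \alpha=\min\Big\{2,\ \frac{\pi\log R}{2G}\Big\}.$$

We prove (Theorem 2) that, as $N\to\infty$,
$$\inf_{|C|=N}\ \sup_{1\le n\le N/2}\ \sup_{f\in\mathcal A_R}\Delta_n(f,C)=N^{-\alpha+o(1)},$$
and that the zeros of the Chebyshev polynomial $T_N$ achieve this exponent. The quadratic rate holds uniformly in the degree when $R>\beta$. When $R<\beta$ it fails, however the points are chosen. When $R<\sqrt\beta=1.79\ldots$, even Shisha's order $1/\eta$ is unattainable with a coefficient that depends on $R$ alone.

Theorem 2 also gives the exact power of $\rho_1$ for $R\le\beta$. In that range our upper and lower bounds differ by logarithmic factors, which we do not determine. The results rest on a two-sided estimate for polynomials $f$ (Theorem 1). The same method gives the exact Hölder exponent of $p_n$ on $\mathcal A_R$, uniformly in $n$ (Theorem 3).

The upper bounds follow the plan of [1] and [2], but measure the separation of alternation points in the variable $\arccos x$. For the lower bound we find a segment of functions along which $q_n$ is constant while $p_n$ is strongly curved. The number $\beta$ is known from Kneser's inequality for norms of factors of polynomials; see [11]. The inequalities of Markov, Bernstein and Bernstein–Szegő used below are in [12].

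**4.** Let $Z_N$ be the set of zeros of $T_N$. For $1\le n\le m-2$ put
$$K=K(m,n)=\prod_{k=1}^n\cot^2\frac{k\pi}{2m}.$$

**THEOREM 1.** *There is an absolute constant $A>0$ such that the following hold whenever $1\le n\le m-2$.*

(a) *If $N\ge2m$ and $f\in P_m$, then*
$$\Delta_n(f,Z_N)\le 2m^9\min\{1,K/N^2\}\,E_n(f).$$

(b) *For every set $C\subset[-1,1]$ of $N\ge n+1$ points, there is an $f\in P_m$ with $\|f\|=E_n(f)=1$ and*
$$\Delta_n(f,C)\ge m^{-A}\min\{1,K/N^2\}.$$

**REMARK 1.** We have
$$1\le K(m,n)\le\beta^m,\qquad K(m,\lfloor m/2\rfloor)\ge\frac{\beta^m}{3m^2}.\tag{1}$$
Indeed, $\log\cot t$ decreases on $(0,\pi/2)$ and is odd about $\pi/4$. Hence $K\ge1$, and $K$ is largest for $n=\lfloor m/2\rfloor$. With $h=\pi/(2m)$, comparison with the integral gives
$$G/h-\log(e/h)\le\sum_{1\le k\le m/2}\log\cot kh\le G/h,$$
which yields (1).

**REMARK 2.** Part (b) fails for $m=n+1$. The $n+2$ extreme points of $T_{n+1}$ then give no error at all.

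**5.** The upper bounds need two lemmas. The first is an angular version of the lemma of [2]. Its level-set computation is a simple case of one by Stein and Weiss [13].

**LEMMA 1.** *Let $1\le n\le m-2$, and let $0\le\theta_0<\dots<\theta_n\le\pi$ have consecutive differences at least $\delta=\pi/m$. Then the fundamental Lagrange polynomials $\ell_j$ of the nodes $\cos\theta_i$ satisfy $\|\ell_j\|\le m^6K$.*

*Proof.* Fix $j$, and fix $\theta\in[0,\pi]$ different from all the $\theta_i$. Then
$$|\ell_j(\cos\theta)|=\prod_{i\ne j}F(\theta_i)F(-\theta_i),\qquad F(\varphi)=\left|\frac{\sin\frac12(\theta-\varphi)}{\sin\frac12(\theta_j-\varphi)}\right|.$$
Each of the $2n$ factors is at most $1/\sin(\delta/2)\le m$. This settles $n=1$.

For $n\ge2$, set aside the factors $F(-\theta_i)$ belonging to the least and the greatest index $i\neq j$. The remaining negative arguments lie in $[-\pi+\delta,-\delta]$. Thus the $2n-2$ remaining arguments, together with $\theta_j$, are $\delta$-separated on the circle $\mathbb R/2\pi\mathbb Z$. Let $\lambda_1\ge\dots\ge\lambda_{2n-2}>0$ be the remaining factors.

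Put $L=(\theta-\theta_j)/2$, $s=|\sin L|$ and $\psi=(\theta_j-\varphi)/2$, so that $F=|\cos L+\sin L\cot\psi|$. For $\lambda>0$, the set $\{\varphi: F(\varphi)\ge\lambda\}$ is an arc containing the pole $\theta_j$. At its ends, $\cot\psi=(\pm\lambda-\cos L)/\sin L$. By the subtraction formula for the cotangent, its length $2\omega\in(0,2\pi)$ satisfies
$$s\cot\omega=\frac{\lambda^2-1}{2\lambda}=\sinh\log\lambda .$$
For $\lambda=\lambda_k$ the arc contains $k+1$ of our separated points, so $2\omega\ge k\delta$. Therefore
$$\sum_{k=1}^{2n-2}\log\lambda_k\le\sum_{k=1}^{2n-2}\operatorname{arsinh}\Big(s\cot\frac{k\pi}{2m}\Big).$$

On the right, a term with $k>m$ cancels the term with index $2m-k$. The terms that remain are nondecreasing in $s$, so we may put $s=1$. Since $\operatorname{arsinh}\cot t=\log\cot(t/2)$,
$$\prod_k\lambda_k\le\prod_{k=1}^{2n-2}\cot\frac{k\pi}{4m}
=\cot\frac{\pi}{4m}\,\prod_{k=2}^{2n+1}\cot\frac{k\pi}{4m}\prod_{k=2n-1}^{2n+1}\tan\frac{k\pi}{4m}
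\le 2m\cdot K\cdot\Big(\frac m2\Big)^3 .$$
Here we used $2n+1\le2m-3$. The two factors set aside contribute at most $m^2$. ∎

**LEMMA 2.** *Let $f$ be continuous, $p=p_n(f)$, and $\rho=E_n(f)>0$. Let $m$ be a positive integer such that either*

(i) *$f\in P_m$ and $m\ge n+2$, or*

(ii) *$2m^2E_{m-1}(f)\le\rho$.*

*Then $m\ge n+2$, and every $q\in P_n$ satisfies*
$$\|p-q\|\le m^7K(m,n)\,(\|f-q\|-\rho).$$

*Proof.* Let $x_j=\cos\theta_j$, with $0\le\theta_0<\dots<\theta_{n+1}\le\pi$, be alternation points of $f-p$. We first show that $\theta_{j+1}-\theta_j\ge\pi/m$.

If $Q\in P_k$ and $\|Q\|\le1$, the Bernstein–Szegő inequality says that $\arccos Q(\cos\theta)$ has Lipschitz constant at most $k$. In case (i), apply this to $Q=(f-p)/\rho$.

In case (ii), $E_{m-1}(f)<\rho$, so $m-1>n$. Put $b=1/(2m^2)$ and
$$Q=\frac{p_{m-1}(f)-p}{(1+b)\rho}.$$
Then $\|Q\|\le1$. At the $x_j$, $Q$ alternates in sign with modulus at least $(1-b)/(1+b)=\cos(2\arctan\sqrt b)$. Hence
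$$(m-1)(\theta_{j+1}-\theta_j)\ge\pi-4\sqrt b\ge\pi(1-1/m),$$
as required.

The rest is a standard argument (compare [5]). Put $\varepsilon=\|f-q\|-\rho$. One of $\pm(p-q)$ lies in the polyhedron
$$\{u\in P_n:\ (-1)^ju(x_j)\le\varepsilon\ \text{ for }0\le j\le n+1\}.$$
The divided difference of order $n+1$ of $u$ vanishes, so a combination of the numbers $(-1)^ju(x_j)$ with positive coefficients is zero. The polyhedron is therefore bounded. At each vertex, $n+1$ of the inequalities are equalities. By Lemma 1, each vertex has norm at most $(n+1)m^6K\varepsilon$. Convexity of the norm finishes the proof. ∎

**6.** The lower bounds need two lemmas on polynomials close to $T=T_m$. Let $1\le n\le m-2$, and put $\gamma=m^{-B}$, where $B$ is a large absolute constant.

The letter $a$ denotes absolute constants that **do not depend on $B$** and may change from line to line. We write $X=O^*(Y)$ for $|X|\le m^aY$. Since $m\ge3$, this notation absorbs numerical factors. It also absorbs sums of $m+1$ terms and applications of Markov's inequality $\|u'\|\le m^2\|u\|$ for $u\in P_m$. A quantity that is $O^*(\sqrt\gamma)$ is smaller than any prescribed $m^{-a}$ once $B$ is large. We impose only finitely many such requirements on $B$.

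For $0\le j\le m$ put
$$\xi_j=\cos\frac{j\pi}m,\qquad s_j=(-1)^j,\qquad I_j=\{x\in[-1,1]:|x-\xi_j|\le m^{-4}\},$$
and let $J=I_0\cup\dots\cup I_{n+1}$. Different $I_j$ are at distance at least $m^{-2}$.

Recall that $T'(1)=m^2$, that $s_jT''(\xi_j)=-m^2/(1-\xi_j^2)$ for $0<j<m$, and that $\|T''\|\le m^4/3$ and $\|T'''\|\le m^6/15$. Thus $|T'|\ge m^2/2$ on $I_0\cup I_m$, and $s_jT''\le-m^2/2$ on each other $I_j$. It follows that
$$\tfrac12\le s_jT(x)\le1-(x-\xi_j)^2\ \text{ on }I_j,\qquad |T|\le1-\tfrac14m^{-6}\ \text{ off }\bigcup_{j=0}^m I_j.\tag{2}$$

Let $\sigma$ be $\gamma$ or $\gamma^2$, and let $u\in P_m$ satisfy $\|u-T\|=O^*(\sigma)$. By the preceding bounds and Markov's inequality, $s_ju$ is positive on $I_j$ and has a unique maximum point $x_j(u)$ there. We have $x_0(u)=1$ and $x_m(u)=-1$. For $0<j<m$, we have $s_ju''\le-m^2/4$ on $I_j$ and $u'(\xi_j)=O^*(\sigma)$. So $x_j(u)$ is then an interior critical point, depending smoothly on $u$. In all cases
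$$x_j(u)=\xi_j+O^*(\sigma),\qquad u(x_j(u))=u(\xi_j)+O^*(\sigma^2).\tag{3}$$

We first lower all but $n+2$ of the peaks of $T$. For $X=[-1,1]$, the next lemma is a local version of C. Davis's theorem on polynomials with prescribed critical values.

**LEMMA 3.** *Let $\sigma\in\{\gamma,\gamma^2\}$, and let $X\subset[-1,1]$ be compact. Suppose that for each $j\le n+1$ there is a $y\in X\cap I_j$ with $1-s_jT(y)=O^*(\sigma^2)$. Then some $e\in P_m$ satisfies*
$$\|e-T\|=O^*(\sigma),\qquad \max_{X\cap I_j}s_je=1\quad(j\le n+1),\qquad |e|\le1-\sigma/2\ \text{ off }J.$$

*Proof.* For $v\in[-\sigma,\sigma]^{n+2}$, define $u_v\in P_m$ by
$$s_ju_v(\xi_j)=1+v_j\quad(0\le j\le n+1),\qquad s_ju_v(\xi_j)=1-\sigma\quad(n+1<j\le m).$$
The fundamental polynomials of the nodes $\xi_j$ are bounded by $2$, so $\|u_v-T\|=O^*(\sigma)$.

By (2), the point $y$ of the hypothesis is $\xi_j+O^*(\sigma)$. Hence $s_ju_v(y)=1+v_j+O^*(\sigma^2)$. Together with (3), this gives
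$$M_j(v):=\max_{X\cap I_j}s_ju_v=1+v_j+O^*(\sigma^2)\qquad(j\le n+1).$$
The continuous map $v\mapsto(1+v_j-M_j(v))_j$ therefore takes the cube into itself. By Brouwer's theorem it has a fixed point $v$, and there every $M_j(v)$ equals $1$. Take $e=u_v$. The bound off $J$ follows from (2) and (3). ∎

The next lemma shows that best approximation is very sensitive near such an $e$. Put
$$g_1(x)=\frac{(1+x)T'(x)}{2m^2},\qquad g_2(x)=(x-1)T'(x).$$

**LEMMA 4.** *Let $e$ be given by Lemma 3 with $\sigma=\gamma$. Let $f_t=f_0+tg$, where $f_0,g\in P_m$, and let $p_t=p_n(f_t)$. Suppose that*
$$\|f_t-e\|\le\gamma/8,\qquad\|p_t\|\le2\gamma^4\qquad(0\le t\le\tau).$$
*Then $\Phi(t)=p_t(-1)$ is smooth on $[0,\tau]$, and on this interval:*

(i) *if $g=g_1$, then $|\Phi'|\ge m^{-a}K$;*

(ii) *if $\|g-g_2\|=O^*(\sqrt\gamma)$, then $|\Phi''|\ge m^{-a}K$.*

*Proof.* Let $r=f_t-p_t$ and $\rho=\|r\|$. Then $\|r-T\|=O^*(\gamma)$ and $\rho\ge1-\gamma/8-2\gamma^4$, whereas $|r|\le1-3\gamma/8+2\gamma^4$ off $J$. By the alternation theorem, the extreme points of $r$ are exactly the points $x_j=x_j(r)$, $0\le j\le n+1$, and
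$$s_jr(x_j)=\rho.\tag{4}$$
From now on, indices in this proof run from $0$ to $n+1$ unless a range is shown.

Regard (4) as a system of equations for $(p_t,\rho)$. Since $x_0=1$ and $r'(x_j)=0$ for $j\geq1$, its linearization is, up to sign, $(u,\lambda)\mapsto(s_ju(x_j)+\lambda)_j$. This map is invertible on $P_n\times\mathbb R$, by counting zeros. The implicit function theorem gives a smooth local solution, and the alternation theorem identifies it with the best approximation. So $p_t$ is smooth.

Let dots denote derivatives in $t$. Differentiating $r'(x_j)=0$ gives $\dot x_j=-(g-\dot p)'(x_j)/r''(x_j)$ for $j\ge1$. Differentiating (4) once and twice then gives
$$s_j\dot p(x_j)=s_jg(x_j)-\dot\rho,\qquad s_j\ddot p(x_j)=d_j-\ddot\rho,\tag{5}$$
where
$$d_0=0,\qquad d_j=\frac{\big(g'(x_j)-\dot p'(x_j)\big)^2}{|r''(x_j)|}\quad(j\ge1).$$

To pass from (5) to the point $-1$, put
$$w_j=\prod_{i\ne j}|x_j-x_i|^{-1},\qquad \nu_j=\frac{w_j}{\sum_i w_i},\qquad z_j=\frac1{1+x_j},\qquad\bar z=\sum_j\nu_jz_j .$$
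Then $\frac12=z_0<z_1<\dots<z_{n+1}\le m^2$ and $z_1-z_0\ge1/(4m^2)$. Every $u\in P_n$ satisfies $\sum_j\nu_js_ju(x_j)=0$. Lagrange's formula can therefore be written in the centered form (compare [10, Lemma 2.1])
$$u(-1)=(-1)^{n+1}H\sum_j\nu_j(z_j-\bar z)s_ju(x_j),\qquad H=\Big(\sum_i w_i\Big)\prod_i(1+x_i).\tag{6}$$
Keeping only $w_0$ in the sum and using (3), we get
$$H\ge2\prod_{i=1}^{n+1}\frac{1+x_i}{1-x_i}\ge\prod_{i=1}^{n+1}\cot^2\frac{i\pi}{2m}\ge\frac K{m^2}.\tag{7}$$

We next compare the weights. The product $\prod_{0\le i\le m,\,i\ne j}|\xi_j-\xi_i|$ has the same value for all $0<j<m$, and twice that value for $j=0$. So if every $x_j$ were $\xi_j$, the weight $w_j$ would be proportional to $\prod_{i=n+2}^m(\xi_j-\xi_i)$, with an extra factor $\frac12$ for $j=0$. This last product decreases as $j$ increases. By (3), the actual weights differ from these by factors $1+O^*(\gamma)$. Hence
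$$\nu_i\le3\nu_j\qquad(i>j).$$
Since $\sum s_j\nu_j=0$, the weights of even index and those of odd index each have sum $\frac12$. Thus $\nu_0,\nu_1\ge1/(6m)$. We conclude that
$$\nu_0(\bar z-z_0)\ge\nu_0\nu_1(z_1-z_0)\ge m^{-a},\qquad V:=\sum_j\nu_j(z_j-\bar z)^2\ge m^{-a},\tag{8}$$
and also that
$$\bar z-z_j\le m^2\sum_{i>j}\nu_i\le3m^3\nu_j.\tag{9}$$

(i) Here $g(x_0)=1$, and $g(x_j)=O^*(\gamma)$ for $j\ge1$. By (5) and (6),
$$|\Phi'|=H\,|\nu_0(z_0-\bar z)+O^*(\gamma)|.$$
Now apply (7) and (8).

(ii) Here $g(x_j)=O^*(\sqrt\gamma)$ for every $j$, because $g_2(\xi_j)=0$. By (5), $\dot\rho=\sum\nu_js_jg(x_j)=O^*(\sqrt\gamma)$, and so $\dot p(x_j)=O^*(\sqrt\gamma)$. Differentiating Lagrange's formula gives
$$\dot p'(x_j)=\sum_{i\ne j}\frac{s_i\nu_i}{s_j\nu_j}\,\frac{\dot p(x_i)-\dot p(x_j)}{x_j-x_i}=O^*(\sqrt\gamma/\nu_j).$$
For $j\ge1$ we have $g_2'(\xi_j)=(\xi_j-1)T''(\xi_j)$, whence
$$\frac{g'(x_j)^2}{|r''(x_j)|}=m^2\,\frac{1-\xi_j}{1+\xi_j}+O^*(\sqrt\gamma)=m^2(2z_j-1)+O^*(\sqrt\gamma).$$
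Put $b_j=\dot p'(x_j)^2/|r''(x_j)|$ for $j\ge1$, and $b_0=0$. Expanding the square in $d_j$, we find for every $j$ that
$$d_j=m^2(2z_j-1)+O^*(\sqrt\gamma/\nu_j)+b_j,\qquad 0\le b_j=O^*(\gamma/\nu_j^2).$$
Consequently
$$\sum_j\nu_j(z_j-\bar z)d_j=2m^2V+O^*(\sqrt\gamma)+\sum_j\nu_j(z_j-\bar z)b_j.$$
Some $\nu_j$ may be exponentially small, so the last sum need not be small. By (9), however, its $j$th term is at least $-3m^3\nu_j^2b_j$, and this quantity is $O^*(\gamma)$. By (8), the whole expression is therefore at least $m^2V$. Now (5), (6) and (7) give $|\Phi''|\ge KV\ge m^{-a}K$. ∎

**7.** *Proof of Theorem 1.* (a) Let $u\in P_k$ and $N\ge2k$. At a maximum of $|u(\cos\theta)|$ the derivative in $\theta$ vanishes, and the angle of some point of $Z_N$ is within $\pi/(2N)$. Bernstein's inequality for the second derivative gives $\|u\|_{Z_N}\ge(1-\pi^2k^2/(8N^2))\|u\|$. Hence we have the familiar estimate of Ehlich–Zeller type
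$$\|u\|\le(1+2k^2/N^2)\|u\|_{Z_N}\le\tfrac32\|u\|_{Z_N}.\tag{10}$$

Let $q=q_n(f,Z_N)$ and $\rho=E_n(f)$; we may assume $\rho>0$. Since $\|f-q\|_{Z_N}\le\rho$, (10) gives $\|f-q\|\le(1+2m^2/N^2)\rho$. The triangle inequality now gives $\Delta_n(f,Z_N)\le\frac52\rho$, and Lemma 2 gives $\Delta_n(f,Z_N)\le2m^9K\rho/N^2$.

(b) Let $D$ be the supremum of $\Delta_n(f,C)$ over all $f\in P_m$ with $\|f\|=E_n(f)=1$. Subtracting $p_n(f)$ and rescaling shows that
$$\Delta_n(f,C)\le DE_n(f)\le D\|f\|\qquad(f\in P_m).\tag{11}$$
If $D>\gamma^4$ there is nothing more to prove, so assume $D\le\gamma^4$.

The alternation theorem on $C$ and (11) have the following consequence.

$(*)$ Suppose $f\in P_m$, $\|f\|=1$, $p_n(f)=0$, and $\|f\|_C\ge1-b>2D$. Then there are $n+2$ points of $C$ at which $f$ alternates in sign and $|f|\ge1-b-2D$.

*Step 1: $C$ contains a point close to $1$.* Let $q=q_n(T_{n+1},C)$, so that $\|q\|\le D<\frac12$. The polynomial $T_{n+1}-q$ either vanishes on $C$ or alternates in sign at $n+2$ points of $C$. In both cases all its zeros lie in $[\min C,\max C]$.

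Put $\zeta=-\cos\frac{\pi}{n+2}$. The values of $T_{n+1}$ at $-1$ and at $\zeta$ have opposite signs and modulus at least $\frac12$. So $T_{n+1}-q$ has a zero in $(-1,\zeta)$, and $\min C<\zeta$.

Let $\phi$ be the affine map with $\phi(1)=1$ and $\phi(\min C)=\zeta$. It maps $[-1,1]$ into itself. Thus $f=T_{n+2}\circ\phi$ has norm $1$ and equioscillates at $n+2$ points, one of which is $\min C$. Apply $(*)$ with $b=0$.

Since $f$ has only $n+1$ zeros in $[\min C,1]$, the largest point $y$ supplied by $(*)$ lies beyond the largest zero of $f$. Between that zero and $1$, $f$ is convex and increases from $0$ to $1$. Hence $1-2D\le f(y)\le1-(1-y)/2$, and so
$$\max C\ge1-4D.$$

*Step 2: $C$ contains points close to $\xi_0,\dots,\xi_{n+1}$.* Apply Lemma 3 with $X=[-1,1]$ and $\sigma=\gamma^2$, and call the result $\tilde e$. Then $\|\tilde e\|=\tilde e(1)=1$ and $p_n(\tilde e)=0$. By Step 1 and Markov's inequality, $\|\tilde e\|_C\ge1-4m^2D$.

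By $(*)$, $\tilde e$ alternates in sign at $n+2$ points of $C$ where
$$|\tilde e|\ge1-(4m^2+2)\gamma^4>1-\gamma^2/2.$$
These points lie in $J$. As $\tilde e$ has constant sign on each $I_j$, there is one of them in each of $I_0,\dots,I_{n+1}$. At the point in $I_j$ we have $1-s_jT=O^*(\gamma^2)$.

Lemma 3 therefore applies with $X=C$ and $\sigma=\gamma$. Let $e$ be the polynomial it provides.

*Step 3: a segment on which $q_n$ vanishes.* Call $u\in P_m$ *level* if
$$\|u-e\|\le\gamma/8\qquad\text{and}\qquad\max_{C\cap I_j}s_ju=1\quad(0\le j\le n+1).$$
The polynomial $e$ is level. Every level $u$ satisfies $|u|<1$ off $J$, and so $q_n(u,C)=0$ by the alternation theorem.

For a level $u$, let $y_j$ be the largest point of $C\cap I_j$ at which $s_ju=1$. By (2), $y_j=\xi_j+O^*(\sqrt\gamma)$, uniformly in $u$. Define
$$g_u(x)=m2^{m-1}\prod_{j=0}^{n+1}(x-y_j)\prod_{j=n+2}^{m-1}(x-\xi_j).$$
If every $y_j$ were $\xi_j$, this would be $g_2$. Moving a zero $\xi\in[-1,1]$ of a polynomial $h\in P_m$ to $y$ changes $h$ by $(\xi-y)h(x)/(x-\xi)$, whose norm is at most $m^2|\xi-y|\,\|h\|$. Moving the zeros one at a time, we obtain
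$$\|g_u-g_2\|=O^*(\sqrt\gamma),\qquad\|g_u\|\le3m^2.\tag{12}$$

On $I_j$, for $j\le n+1$, the function $s_jg_u(x)$ has the sign of $x-y_j$. So as $t$ increases from $0$, the value of $s_j(u+tg_u)$ stays equal to $1$ at $y_j$, decreases to the left of $y_j$, and increases to the right.

Now start at $u=e$ and move with velocity $g_u$. Stop when, for some $j$, the signed value first reaches $1$ at a point of $C\cap I_j$ to the right of $y_j$. Take the polynomial reached as the new $u$, and repeat. Continue until the total time is $\gamma^2$.

By (12), the distance travelled is at most $3m^2\gamma^2\le\gamma/8$, so every polynomial on this path is level. At each change of velocity no $y_j$ decreases, and at least one moves to a larger point of $C$. The path thus has at most $N$ straight pieces. One of them has the form $f_t=u+tg_u$, $0\le t\le\tau$, with
$$\tau\ge\gamma^2/N.$$

*Step 4.* On this piece $q_n(f_t,C)=0$ and $\|f_t\|\le2$. By (11), $\|p_n(f_t)\|\le2D\le2\gamma^4$. In view of (12), Lemma 4(ii) applies, and
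$$8D\ge|\Phi(0)-2\Phi(\tau/2)+\Phi(\tau)|\ge\frac{\tau^2}4\,m^{-a}K\ge\frac{\gamma^4m^{-a}K}{4N^2}.$$
Since $\gamma=m^{-B}$ with $B$ absolute, (b) follows for a sufficiently large absolute $A$. ∎

**8.** From here on, $c$ denotes positive constants that depend only on $R$.

**THEOREM 2.** *Let $R>1$ and $N\ge6$, and let $C$ be an arbitrary set of $N$ points of $[-1,1]$.*

(a) *For all $f\in\mathcal A_R$ and $1\le n\le N/2$,*
$$\Delta_n(f,Z_N)\le\begin{cases}cN^{-2}&\text{if }R>\beta,\\ cN^{-\alpha}(\log N)^{12}&\text{if }R\le\beta.\end{cases}$$

(b) *Some $f\in\mathcal A_R$ satisfies $\Delta_1(f,C)\ge c^{-1}N^{-2}$. If $R\le\beta$, then for a degree $n\le N/2$ that depends only on $N$, some $f\in\mathcal A_R$ satisfies*
$$\Delta_n(f,C)\ge c^{-1}N^{-\alpha}(\log N)^{-A-2}.$$

(c) *Suppose $R\le\beta$, $0<\rho_1\le R^{-4}$ and $N\ge\rho_1^{-1/\alpha}$. Let $S(C)$ be the supremum of $\Delta_n(f,C)$ over all $n\le N/2$ and $f\in\mathcal A_R$ with $E_n(f)\ge\rho_1$. Then, with $L=\log(2/\rho_1)$,*
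$$S(Z_N)\le c\,L^{10+4/\alpha}\,\frac{\rho_1^{1-2/\alpha}}{N^2},\qquad S(C)\ge c^{-1}L^{-A-2}\,\frac{\rho_1^{1-2/\alpha}}{N^2}.$$

*Proof.* We use two classical results of Bernstein (see [12], [14]). First, the Chebyshev coefficients of $f\in\mathcal A_R$ satisfy $|a_k|\le2R^{-k}$, and consequently $E_k(f)\le2R^{-k}/(R-1)$. Second,
$$u\in P_m,\ \|u\|\le1\quad\Longrightarrow\quad R^{-m}u\in\mathcal A_R.\tag{13}$$
The use of (13) to transfer lower bounds from polynomials to analytic functions is familiar from [15].

(a) We may assume $\rho=E_n(f)>0$. Let $m$ be the least positive integer with $4m^2R^{1-m}/(R-1)\le\rho$. Then condition (ii) of Lemma 2 holds. In particular $m\ge n+2$, and by minimality
$$c^{-1}m^2R^{-m}\le\rho\le c\,m^2R^{-m}.\tag{14}$$

Let $p=p_n(f)$ and $q=q_n(f,Z_N)$. By (10), $\|p-q\|\le3\rho$, so $\|f-q\|\le4\rho$. The $k$th Chebyshev coefficient of $f-q$ is thus at most $8\rho$ in modulus, and at most $2R^{-k}$ if $k>n$. Hence the second derivative of $(f-q)(\cos\theta)$ is bounded by
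$$8m^3\rho+2\sum_{k>m}k^2R^{-k}\le c\,m^3\rho .$$
Expanding about a maximum point, as in the proof of (10), gives $\|f-q\|\le\rho+cm^3\rho/N^2$. By Lemma 2, (1) and (14),
$$\Delta_n(f,Z_N)\le\rho\min\Big\{3,\ \frac{c\,m^{10}K(m,n)}{N^2}\Big\}\le c\,m^{12}R^{-m}\min\Big\{1,\frac{\beta^m}{N^2}\Big\}.\tag{15}$$

If $R>\beta$, then $m^{12}(\beta/R)^m$ is bounded and the result follows. If $R\le\beta$, put $\mu=2\log N/\log\beta$, so that $\beta^\mu=N^2$ and $R^{-\mu}=N^{-\alpha}$. Both for $m\le\mu$ and for $m\ge\mu$, the right side of (15) is at most $c\mu^{12}R^{-\mu}$.

(b) For the first assertion, use Theorem 1(b) with $m=3$ and $n=1$, and then (13).

For the second, take $m=\lceil\mu\rceil$ and $n=\lfloor m/2\rfloor$. Then $4\le m\le N$, and (1) gives $K/N^2\ge1/(3m^2)$. Multiply the polynomial of Theorem 1(b) by $R^{-m}$. The result lies in $\mathcal A_R$, and its discretization error is at least $\frac13R^{-m}m^{-A-2}$, which is the bound claimed.

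(c) Here $\beta=R^{2/\alpha}$. By (14), $\beta^m\le(cm^2/\rho)^{2/\alpha}$ and $m\le c\log(2/\rho)$. Substituting these into the first inequality of (15), and using $K\le\beta^m$ and $\rho\ge\rho_1$, gives the upper bound.

For the lower bound take $m=\lfloor\log(1/\rho_1)/\log R\rfloor\ge4$ and $n=\lfloor m/2\rfloor$. Then $K\le\beta^m\le N^2$ and $N\ge\beta^{m/2}\ge m$. The polynomial of Theorem 1(b), multiplied by $R^{-m}$, lies in $\mathcal A_R$ and has $E_n=R^{-m}\ge\rho_1$. Its discretization error is at least
$$\frac{(\beta/R)^m}{3m^{A+2}N^2}\ge c^{-1}L^{-A-2}\,\frac{\rho_1^{1-2/\alpha}}{N^2}.\qquad∎$$

**REMARK 3.** Since $K(m,n)\le m^{2n}$, (14) and (15) give the rate $N^{-2}$ on $\mathcal A_R$ for every fixed $n$ and every $R>1$. The slower rate is therefore invisible at a fixed degree. In our examples $n\sim\log N/\log\beta$.

**REMARK 4.** A single function exhibits the slower rate. Let $R\le\beta$, and let sets $C_N$ of $N$ points be given for all $N\ge6$. Let $f_N\in P_{m(N)}$ and $n(N)$ be the function and the degree constructed for the second assertion of (b). Note that $\|f_N\|\to0$ and $n(N)\to\infty$.

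Put $f=\sum_{k\ge1}2^{-k}f_{N_k}\in\mathcal A_R$, where the increasing sequence $N_k$ satisfies $n(N_k)\ge m(N_{k-1})$ and $\log N_k\ge2^{k+1}$. The terms before the $k$th lie in $P_{n(N_k)}$, so they do not affect $\Delta_{n(N_k)}(\cdot,C_{N_k})$. By continuity, the terms after the $k$th change it by at most half, provided the $N_k$ grow fast enough. Thus, for infinitely many $N$,
$$\Delta_{n(N)}(f,C_N)\ge c^{-1}N^{-\alpha}(\log N)^{-A-3}.$$

**9. THEOREM 3.** (a) *For $1\le n\le m-2$, the Lipschitz constant of $p_n$ restricted to $P_m$ lies between $m^{-A'}K(m,n)$ and $2m^7K(m,n)$, where $A'$ is an absolute constant.*

(b) *Let $R>1$ and $0<\varepsilon\le\frac12$, and put*
$$\kappa=\frac{\log R}{\log R+4G/\pi}.$$
*For every $n\ge1$, every $f\in\mathcal A_R$ and every continuous $g$ with $\|f-g\|\le\varepsilon$,*
$$\|p_n(f)-p_n(g)\|\le c\,\varepsilon^\kappa\log^7(1/\varepsilon).$$
*Conversely, there are an $n$ and $f,g\in\mathcal A_R$ with $\|f-g\|\le\varepsilon$ and*
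$$\|p_n(f)-p_n(g)\|\ge c^{-1}\varepsilon^\kappa\big(\log(1/\varepsilon)\big)^{-A'-2}.$$

*Proof.* For any continuous $f$ and $g$,
$$\|f-p_n(g)\|\le E_n(f)+2\|f-g\|.\tag{16}$$
This settles both upper bounds when $E_n(f)=0$, so for those we assume $\rho=E_n(f)>0$.

(a) The upper bound follows from (16) and Lemma 2.

For the lower bound, take $e$ from Lemma 3 with $X=[-1,1]$ and $\sigma=\gamma$. Then $\|e\|=1$ and $p_n(e)=0$. Let $f_t=e+tg_1$ for $0\le t\le\tau=\gamma^2/K$, and note that $\|g_1\|=1$. Either $\|p_n(f_t)\|>2\gamma^4$ for some such $t$, or Lemma 4(i) applies and gives $\|p_n(f_\tau)\|\ge m^{-a}\gamma^2\ge2\gamma^4$. In both cases, halving $e$ and a suitable $f_t$ yields $u,v\in P_m$ with
$$\|u\|,\|v\|\le1,\qquad\|u-v\|\le1/K,\qquad\|p_n(u)-p_n(v)\|\ge\gamma^4=m^{-A'}.\tag{17}$$

(b) Choose $m$ as in (14). By (16), Lemma 2 and (1),
$$\|p_n(f)-p_n(g)\|\le\min\{cm^2R^{-m}+2\varepsilon,\ 2m^7\beta^m\varepsilon\}.$$
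Put $\mu=\log(1/\varepsilon)/\log(\beta R)$, so that $R^{-\mu}=\beta^\mu\varepsilon=\varepsilon^\kappa$. Using the first entry of the minimum when $m>\mu$, and the second when $m\le\mu$, gives the upper bound.

For the converse, let $m$ be the least integer $\ge4$ with $3m^2(\beta R)^{-m}\le\varepsilon$, and let $n=\lfloor m/2\rfloor$. Then $m\le c\log(1/\varepsilon)$ and $R^{-m}\ge c^{-1}m^{-2}\varepsilon^\kappa$. Take $f=R^{-m}u$ and $g=R^{-m}v$, with $u,v$ as in (17). By (13) these belong to $\mathcal A_R$, and by (1) they satisfy $\|f-g\|\le\varepsilon$. Their best approximations differ in norm by at least $R^{-m}m^{-A'}$. ∎

---

1. Ch.-J. de la Vallée Poussin, *Leçons sur l'approximation des fonctions d'une variable réelle*, Gauthier-Villars, Paris, 1919.
2. O. Shisha, "The Chebyshev polynomial of best approximation to a given function on an interval," *Math. Comp.*, v. 20, 1966, pp. 266–271.
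3. B. Chalmers, "On the rate of convergence of discretization in Chebyshev approximation," *SIAM J. Numer. Anal.*, v. 15, 1978, pp. 612–617.
4. C. B. Dunham & J. Williams, "Rate of convergence of discretization in Chebyshev approximation," *Math. Comp.*, v. 37, 1981, pp. 135–139.
5. A. Kroó & A. Pinkus, "Strong uniqueness," *Surv. Approx. Theory*, v. 5, 2010, pp. 1–91.
6. M. S. Henry & J. J. Swetits, "Lebesgue and strong unicity constants for Zolotareff polynomials," *Rocky Mountain J. Math.*, v. 12, 1982, pp. 547–556.
7. U. Kohlenbach, "New effective moduli of uniqueness and uniform a priori estimates for constants of strong unicity by logical analysis of known proofs in best approximation theory," *Numer. Funct. Anal. Optim.*, v. 14, 1993, pp. 581–606.
8. A. Kroó, "The correctness problem for best approximations by trigonometric polynomials in the class $W_0^rH[\omega]_C$," *Mat. Zametki*, v. 22, 1977, pp. 85–101.
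9. A. V. Kolushov, "Problem of correctness of the best approximation in the space of continuous functions," *Mat. Zametki*, v. 23, 1978, pp. 351–360.
10. S. B. Damelin & M. Werman, "Sharp Lipschitz constants for discrete minimax approximation: mesh extremals and sampled data," arXiv:2204.07949.
11. P. B. Borwein, "Exact inequalities for the norms of factors of polynomials," *Canad. J. Math.*, v. 46, 1994, pp. 687–698.
12. P. Borwein & T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.
13. E. M. Stein & G. Weiss, "An extension of a theorem of Marcinkiewicz and some of its applications," *J. Math. Mech.*, v. 8, 1959, pp. 263–284.
14. L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, Philadelphia, 2013, Chapter 8.
15. R. B. Platte, L. N. Trefethen & A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Rev.*, v. 53, 2011, pp. 308–318.
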